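# An optimal kernel for time series under unknown alignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how weak a similarity between two time series can be detected when their alignment is unknown, and we show that a positive definite kernel with very few features reaches this limit. Each series consists of $n$ independent Gaussian vectors of fixed dimension, or of $n$ uniform letters from a fixed alphabet. The series have correlation $\rho$ along an alignment which covers at least a fixed fraction $\alpha\in(0,1)$ of the positions, does not depend on the observed values, and is otherwise arbitrary. We prove that the detection threshold is $\rho\asymp(\log n)^{-1/2}$. It is attained by a kernel that sums over alignments and yet has only $\exp(O((\log\log n)^2))$ features, computed from each series separately in time $n^{1+o(1)}$. Up to the constant in the exponent, every kernel needs that many features to obtain a constant signal-to-noise ratio at the threshold. The same kernel locates most aligned pairs within $\exp(O(\rho^{-2}))$ positions in almost linear time, and the order of this exponent is optimal.

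## 1 Introduction

Recognizing that two noisy recordings come from the same source, when one has been stretched, shortened or interrupted at unknown places, is the basic task for which similarities between time series are designed. Dynamic Time Warping [2] scores the best alignment of the two series. Cuturi, Vert, Birkenes and Matsui [1] proposed to sum over all alignments instead. They obtained a kernel which is positive definite under a condition on the local kernel, can be computed in quadratic time, and, they argued, retains more information than the best alignment does. Their construction also underlies soft-DTW and its divergences [3]. It raises three questions. How much information survives an unknown warping? Can a positive definite kernel, which must represent each series without seeing the other, capture it? How large must that representation be?

Earlier work approaches these questions from two sides. Hwa and Lässig [4] studied similarity detection by alignment with the methods of statistical physics, and Ganesh and Sy [5] align random strings in almost linear time when the edits are placed at random and at a small rate. Worst-case paths were considered by Arias-Castro, Candès, Helgason and Zeitouni [6] and by Chatterjee and Zeitouni [7], who search a grid of independent Gaussian variables for a connected path with elevated mean. They prove that detection is possible when the mean is much larger than $(\log n)^{-1/2}$, and impossible when it is much smaller than $1/(\log n\sqrt{\log\log n})$. In that problem the data are of order $n^2$ independent numbers rather than two series, so that feature maps and almost linear time have no counterpart.

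We answer the three questions for series of independent Gaussian vectors or uniform letters, and for worst-case alignments covering a fixed fraction of the positions. The guarantee for the kernel itself needs only moment bounds and independence between tokens, and allows bounded repetitions of the kind considered in [1]. Several ingredients are borrowed. Features of the algebraic form we use appear in gap-weighted subsequence kernels [8], sequential kernels [9] and weighted iterated sums [10], and indexing them by tuples of dyadic scales recalls the scattering transform [11]. Multilinear statistics with weights inversely proportional to the gaps are used in [7], and statistics of order $\log\log n$ in the study of directed polymers [12]. Our lower bounds follow the second moment method of [6], with a random velocity summed over scales as in [13]. In Section 2 we define the kernel, bound its mean and variance, and compute it. In Section 3 we prove that it is optimal for detection, in its number of features, and for recovering the alignment.

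## 2 Multiscale Alignment Kernels

Let $\mathbf x=(x_i)$ and $\mathbf y=(y_j)$ be two series in $\mathbb R^d$ of possibly different lengths, both at most $n$. Another state space is handled by first applying a map into $\mathbb R^d$. The integers $d,R\ge1$ and the fraction $\alpha\in(0,1)$ are fixed. The positive constants $c,C$, which may change from line to line, can depend on them, as can the meaning of "$n$ large". Logarithms are natural.

### 2.1 A kernel that weighs all time scales equally

We describe a warping by attaching a *token* to each observation. Let $a(i)$ be the token of $x_i$ and $b(j)$ that of $y_j$. The maps $a$ and $b$ are deterministic, integer-valued and nondecreasing, and each takes any given value at most $R$ times. A token may thus be repeated, and may occur in one series or in both. We assume that

- the groups $\{x_i:a(i)=t\}\cup\{y_j:b(j)=t\}$, $t\in\mathbb Z$, are independent;
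- every coordinate of every observation has mean zero and fourth moment at most $1$.

The series are *unrelated* if they have no token in common. For $\theta>0$, they are *$(\alpha,\theta)$-related* if they have at least $\alpha n$ tokens in common and $\mathbb E\langle x_i,y_j\rangle\ge\theta$ whenever $a(i)=b(j)$. Neither the tokens nor the distributions are known.

Let $\mathcal L$ be the set of powers of two in $[n^{1/40},n^{1/20}]$, so that $|\mathcal L|\asymp\log n$. To a scale $\ell\in\mathcal L$ we associate the filter
$$e_\ell(g)=\ell^{-1/2}e^{-g/\ell}\,\mathbf 1_{\{g\ge R\}},\qquad g=1,2,\dots$$
Given an order $k\ge1$ and a tuple $\boldsymbol\ell=(\ell_1,\dots,\ell_{k-1})$ of scales, set
$$\Phi_{\boldsymbol\ell}(\mathbf x)=\frac1{\sqrt n}\sum_{i_1<\dots<i_k}\ \prod_{r=1}^{k-1}e_{\ell_r}(i_{r+1}-i_r)\ \ x_{i_1}\otimes\dots\otimes x_{i_k}.$$
For a nonempty set $\mathcal T\subseteq\mathcal L^{k-1}$, the *multiscale alignment kernel* is
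$$K(\mathbf x,\mathbf y)=\sum_{\boldsymbol\ell\in\mathcal T}\langle\Phi_{\boldsymbol\ell}(\mathbf x),\Phi_{\boldsymbol\ell}(\mathbf y)\rangle.\tag{1}$$
It is positive definite, with $D=d^k|\mathcal T|$ features.

We call *alignment* a set of pairs $(i_1,j_1),\dots,(i_m,j_m)$ which is strictly increasing in both coordinates. Expanding (1) gives a sum over all alignments with $k$ pairs of the products $\prod_r\langle x_{i_r},y_{j_r}\rangle$. When $\mathcal T=\mathcal L^{k-1}$, a step of size $(g,g')$ with $g,g'\ge R$ has weight $\sum_\ell\ell^{-1}e^{-(g+g')/\ell}$, which is of order $1/(g+g')$ over the range of $\mathcal L$. A step therefore pays a penalty logarithmic in its length, whereas in [1] it pays a factor for each cell it crosses.

### 2.2 Sensitivity of the Multiscale kernel

The next result shows that each tuple of scales contributes a guaranteed amount of signal, whatever the warping, while the standard deviation grows only as the square root of the number of tuples.

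**Theorem 1** *Let $n$ be large and $k\le\sqrt{\log n}$. Then $\mathbb EK=0$ for unrelated series, and*
$$\mathbb EK\ge|\mathcal T|\,(\alpha\theta/110)^k$$
*for $(\alpha,\theta)$-related series. In both cases*
$$\operatorname{Var}K\le V\overset{\rm def}=4\,|\mathcal T|\,(576R^2d^3)^k .$$

We need a moment inequality. Write $x_i^\nu$ for the $\nu$-th coordinate of $x_i$.

**Lemma 1** *Fix coordinates $\nu_1,\dots,\nu_k$ and real weights $w(i_1,\dots,i_k)$ which vanish unless $i_{r+1}-i_r\ge R$ for all $r$. Then $\sum w(i_1,\dots,i_k)\,x_{i_1}^{\nu_1}\cdots x_{i_k}^{\nu_k}$ is centered, and its $L^4$ norm is at most $(4R)^{k/2}\|w\|_2$.*

*Proof.* If $\mathbb E[\zeta\mid X]=0$, the inequality $4|X\zeta^3|\le2X^2\zeta^2+2\zeta^4$ gives
$$\mathbb E(X+\zeta)^4\le\mathbb EX^4+8\,\mathbb EX^2\zeta^2+3\,\mathbb E\zeta^4\le(\|X\|_4^2+4\|\zeta\|_4^2)^2 .$$
Hence $\|\sum_t\zeta_t\|_4^2\le4\sum_t\|\zeta_t\|_4^2$ for martingale differences $\zeta_t$. Group our sum by its last index, as $\sum_ix_i^{\nu_k}Q_i$. The variable $Q_i$ involves only positions up to $i-R$, whose tokens are smaller than $a(i)$. The variables $\zeta_t=\sum_{a(i)=t}x_i^{\nu_k}Q_i$ are thus martingale differences, and $\|\zeta_t\|_4^2\le R\sum_{a(i)=t}\|Q_i\|_4^2$. The squared $L^4$ norm of the sum is at most $4R\sum_i\|Q_i\|_4^2$. We conclude by induction on $k$, the $Q_i$ being constants when $k=1$. ■

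*Proof of Theorem 1. The mean.* In a term of (1) with nonzero weight, both sequences of tokens $(a(i_r))_r$ and $(b(j_r))_r$ are strictly increasing. If they differ, some token occurs only once and the term has mean zero. This settles the unrelated case. If they coincide, then $\mathbb E\prod_r\langle x_{i_r},y_{j_r}\rangle\ge\theta^k$ by independence. All terms thus have nonnegative mean, and we may discard some of them.

Choose for each of the $m\ge\alpha n$ common tokens one position in each series. This gives an alignment $(p_u,q_u)_{u\le m}$, and $\tau_u=p_u+q_u$ is increasing and at most $2n$. Fix $\boldsymbol\ell\in\mathcal T$ and integers $g_r\in[R,\alpha\ell_r]$. For $u\le\lceil m/2\rceil$ put $u_r=u+g_1+\dots+g_{r-1}$, which is at most $m$ for $n$ large. The term that uses the pairs $u_1,\dots,u_k$ has weight
$$\frac1n\prod_{r<k}\frac1{\ell_r}\exp\Big(-\frac{\tau_{u_{r+1}}-\tau_{u_r}}{\ell_r}\Big).\tag{2}$$
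When we sum $\tau_{u_{r+1}}-\tau_{u_r}$ over $u$, each increment $\tau_{v+1}-\tau_v$ is counted at most $g_r$ times. The average over $u$ is therefore at most $2ng_r/(m/2)\le4\ell_r$. By Jensen's inequality, the sum of (2) over $u$ is at least $\frac\alpha2\prod_{r<k}e^{-4}/\ell_r$. There are at least $\alpha\ell_r/2$ choices for each $g_r$, and distinct choices give distinct terms. Since $2e^4<110$, each $\boldsymbol\ell$ contributes at least $(\alpha\theta/110)^k$ to $\mathbb EK$.

*The variance.* Set all filters to zero beyond $\Gamma=\lceil n^{1/15}\rceil$. We have $\|e_\ell\|_2\le1$, and the removed part has norm at most $\exp(-n^{1/60})$. As $D$ and $(4R)^k$ are $n^{o(1)}$, Lemma 1 and Hölder's inequality show that $K$ changes by $o(1)$ in $L^2$. It is thus enough to bound the variance of the truncated kernel by $V/2+o(1)$.

Let $X,Y\in\mathbb R^D$ be the truncated feature vectors of $\mathbf x,\mathbf y$, with covariance matrices $\Sigma_X,\Sigma_Y$ and cross-covariance $\Sigma_{XY}$. Writing $\kappa$ for the joint fourth cumulant,
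$$\operatorname{Var}\langle X,Y\rangle=\operatorname{tr}(\Sigma_X\Sigma_Y)+\operatorname{tr}(\Sigma_{XY}^2)+\sum_{p,q\le D}\kappa(X_p,Y_p,X_q,Y_q).\tag{3}$$
We have $0\le\langle e_\ell,e_{\ell'}\rangle\le\sqrt{\ell\ell'}/(\ell+\ell')$. The Gram matrix of the filters thus has row sums, and hence operator norm, at most $6$. That of their $(k-1)$-fold tensor products has norm at most $6^{k-1}$. Split $\beta\in\mathbb R^D$ into $d^k$ blocks $\beta_\nu$ according to the coordinates $\nu=(\nu_1,\dots,\nu_k)$. Lemma 1 gives
$$\|\langle\beta,X\rangle\|_2\le(24R)^{k/2}\sum_\nu\|\beta_\nu\|\le(24Rd)^{k/2}\|\beta\|,$$
and the same holds for $Y$. The three matrices in (3) have operator norm at most $(24Rd)^k$, so the two traces add up to at most $2D(24Rd)^{2k}=V/2$.

For the cumulants, group the terms by their first index, as $X_p=n^{-1/2}\sum_iX_{p,i}$, and similarly for $Y_p$. Each summand has $L^4$ norm at most $(4R)^{k/2}$ and depends only on the window of $k\Gamma$ positions starting at $i$. Join two windows, of either series, if they contain a common token. This graph has at most $2n$ vertices and degrees at most $2R(k\Gamma)^2$. The cumulant of four summands vanishes unless their windows form a connected set, since they otherwise split into two independent families. There are at most $Cn(k\Gamma)^6$ connected quadruples, each with cumulant at most $4(4R)^{2k}$ in absolute value. The last sum in (3) is thus bounded by
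$$CD^2(4R)^{2k}(k\Gamma)^6/n=n^{-3/5+o(1)}.\qquad ■$$

**Corollary 1** *Take $k=\lceil\log\log n\rceil$ and $\mathcal T=\mathcal L^{k-1}$, so that $D\le\exp(C(\log\log n)^2)$. There is a constant $C_0$ such that, if $n$ is large and $\theta^2\ge C_0/\log n$, the test $K>\sqrt V\log n$ distinguishes $(\alpha,\theta)$-related series from unrelated ones with both error probabilities at most $(\log n)^{-2}$.*

*Proof.* For related series, $(\mathbb EK)^2/V\ge(c\theta^2|\mathcal L|)^k/(4|\mathcal L|)$. Choose $C_0$ so that $c\theta^2|\mathcal L|\ge e^4$. The ratio is then at least $(\log n)^3$, whence $\mathbb EK\ge2\sqrt V\log n$. Chebyshev's inequality bounds both errors. ■

*Remark.* This test depends neither on $\alpha$ nor on $\theta$. If $\theta$ is a constant, however small, Theorem 1 shows that the order $k=2$ already gives a consistent test, with $O(\log n)$ features.

### 2.3 Computation and Factorization

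Although $K$ is a sum over alignments, it can be evaluated without forming the grid of pairs $(i,j)$.

**Theorem 2** *The features of a series can be computed in one pass, with $O(knD)$ arithmetic operations and $O(kRD)$ stored numbers. The kernel of Corollary 1 thus takes time $n^{1+o(1)}$, and time $n^{o(1)}$ per pair once the features are stored.*

*Proof.* For each prefix $\boldsymbol\lambda$ of a tuple in $\mathcal T$, we maintain a tensor $\Psi_i^{\boldsymbol\lambda}$. Set $\Psi_i^{\varnothing}=x_i$ and
$$\Xi_i^{(\boldsymbol\lambda,\ell)}=e^{-1/\ell}\,\Xi_{i-1}^{(\boldsymbol\lambda,\ell)}+e_\ell(R)\,\Psi_{i-R}^{\boldsymbol\lambda},\qquad\Psi_i^{(\boldsymbol\lambda,\ell)}=\Xi_i^{(\boldsymbol\lambda,\ell)}\otimes x_i,$$
all terms being zero for $i\le0$. By induction $\Xi_i^{(\boldsymbol\lambda,\ell)}=\sum_{i'<i}e_\ell(i-i')\Psi_{i'}^{\boldsymbol\lambda}$, so that $\Phi_{\boldsymbol\ell}=n^{-1/2}\sum_i\Psi_i^{\boldsymbol\ell}$. Each step updates $O(kD)$ numbers and looks back at most $R$ steps. ■

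## 3 Optimality

Our lower bounds hold in a simple model without repetitions, even when the distributions are known. Let $P$ be the law of a pair whose two marginals equal $\mu$. Suppose that $P$ has density $1+h$ with respect to $\mu\otimes\mu$, and that $\chi^2=\int h^2\,d\mu\,d\mu$ is finite and nonzero. Both series have length $n$. Under $\mathbb P_0$ all observations are independent with law $\mu$. For an alignment $M$, under $\mathbb P_M$ the pairs $(x_i,y_j)$, $(i,j)\in M$, have law $P$, the other observations have law $\mu$, and all of these are independent. We write $\mathcal M_\alpha$ for the set of alignments with at least $\alpha n$ pairs.

There are two *standard examples*, with a parameter $0<\rho\le1/2$.

- *Gaussian vectors.* Here $\mu=N(0,I_d)$ and $P$ is Gaussian with cross-covariance $\rho I_d$. Then $\chi^2=(1-\rho^2)^{-d}-1$. After division of the observations by $3^{1/4}$, Section 2 applies with $\theta=\rho d/\sqrt3$.
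- *Letters.* Here $\mu$ is uniform on $d\ge2$ letters, and the second letter copies the first with probability $\rho$ and is drawn afresh otherwise. Then $\chi^2=(d-1)\rho^2$. With letters encoded as centered indicator vectors, Section 2 applies with $\theta=\rho(1-1/d)$.

In both cases $R=1$ and $\theta\asymp\chi\asymp\rho$.

### 3.1 An alignment that is hard to predict

A *dyadic block* of scale $s\ge0$ is a set $\{(t-1)2^s+1,\dots,t2^s\}$ with $t\ge1$.

**Lemma 2** *For $n$ large there is a random $M\in\mathcal M_\alpha$ such that the numbers $p_A=\Pr(A\subseteq M)$, indexed by alignments $A$, satisfy $p_A\le C/n$ when $|A|=1$, and*
$$\sum_{|A|=r}p_A^2\le C^r(\log n)^{r-1}\qquad\text{for every }r\ge1.\tag{4}$$

*Proof. Construction.* Let $\delta=(1-\alpha)/8$, $S=\lfloor\log_2n\rfloor$ and $\sigma=\delta/\sqrt{S+1}$. Attach independent standard Gaussian variables $\xi_I$ to the dyadic blocks $I$ of scales $0,\dots,S$. Independently, let $U$ be uniform on the real interval $[0,\lceil\delta n\rceil)$. Put
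$$Z_t=\sigma\sum_{I\ni t}\xi_I,\qquad F_i=U+Z_1+\dots+Z_i,\qquad\omega(i)=i+\lfloor F_i\rfloor\quad(0\le i\le n).$$
Call $i\ge1$ a record if $\omega(i)>\omega(i')$ for all $0\le i'<i$. The pairs $(i,\omega(i))$ for which $i$ is a record and $\omega(i)\le n$ form an alignment $M_0$.

Let $W_i=|\lfloor F_i\rfloor-\lfloor F_{i-1}\rfloor|$ and $W=\sum_{i=1}^nW_i$. Given $\xi$, the fractional part of $F_{i-1}$ is uniform, so that $\mathbb EW_i=\mathbb E|Z_i|\le\delta$. The running maximum of $\omega$ grows by at least $n-W$ in total, and by at most $1+W_i$ at a record $i$. There are thus at least $n-2W$ records. Their values are distinct and at most $n+U+W$, whence $|M_0|\ge n-3W-U$. Since $\mathbb E(3W+U)\le4\delta n$, Markov's inequality gives $|M_0|\ge\alpha n$ with probability at least $1/2$. Let $M$ be $M_0$ conditioned on that event. Then
$$p_A\le2\Pr\big(\omega(i)=j\text{ for all }(i,j)\in A\big).\tag{5}$$
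For $|A|=1$, integration over $U$ gives $p_A\le2/(\delta n)$.

*Conditional variances.* Fix positions $i_1<\dots<i_r$. They delimit $r-1$ disjoint *gaps* $G=\{i_t+1,\dots,i_{t+1}\}$. Write $Y_G=\sum_{t\in G}Z_t$ and $s(G)=\lfloor\log_2|G|\rfloor$. Each gap contains a dyadic block of size at least $2^{s(G)-1}\ge|G|/4$.

Order the gaps by decreasing $s(G)$, breaking ties from left to right. The *neighbors* of $G$ are the nearest gap on its left and the nearest on its right among the earlier gaps, when they exist. The *parent* of $G$ is the neighbor that comes last in the order. Let $s^+(G)$ be the value of $s$ at the parent, or $S$ for the first gap, and let $\Delta_G=s^+(G)-s(G)+1\ge1$. We claim that
$$\operatorname{Var}\big(Y_G\mid Y_{G'},\ G'\text{ earlier than }G\big)\ge\sigma^2|G|^2\Delta_G/260.\tag{6}$$
View each $Y_G$ as the linear form $v\mapsto\sigma\sum_Iv_I|I\cap G|$, evaluated at $\xi$. The conditional variance is the squared distance from this form to the span of the earlier ones. It is therefore at least $Y_G(v)^2/\|v\|^2$ for every $v\ne0$ at which the earlier forms vanish.

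If $\Delta_G=1$, let $v$ be $1$ on a single block of size at least $|G|/4$ inside $G$, and $0$ elsewhere. This gives (6).

If $\Delta_G\ge2$, start with $v_I=1$ on the blocks that meet $G$ and have scale in $(s(G),s^+(G)]$, and $v_I=0$ elsewhere. At each of these scales there are at most two such blocks, and they cover $G$. Hence $Y_G(v)=\sigma|G|(\Delta_G-1)$. None of these blocks is longer than a neighbor of $G$, so they meet no earlier gap other than the neighbors. Their total size is at most $4\cdot2^{s^+(G)}$. Each neighbor $G'$ contains a block $I'$ of size at least $2^{s^+(G)-1}$, which meets no other gap. We can therefore make $Y_{G'}(v)$ vanish by choosing $v_{I'}\in[-8,0]$, without changing any other form. Now $\|v\|^2\le2(\Delta_G-1)+128\le130(\Delta_G-1)$, and (6) follows.

*Summation.* Prescribing $\omega(i_1),\dots,\omega(i_r)$ confines each $Y_G$ to a fixed interval of length $2$. Given $\xi$, it also confines $U$ to an interval of length $1$. By (6), this event has probability at most
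$$\frac1{\delta n}\prod_G\frac{17}{\sigma|G|\sqrt{\Delta_G}}.\tag{7}$$
These probabilities sum to $1$ over the prescribed values, so the sum of their squares is also at most (7).

It remains to sum (7) over the positions. There are at most $n$ choices of $i_1$. For a given $s(G)$, the sum of $1/|G|$ over the possible lengths is at most $1$. The parent relation is that of the binary search tree obtained by inserting the gaps in our order, so there are at most $4^{r-1}$ possibilities for it. Given this tree, the numbers $\Delta_G\in\{1,\dots,S+1\}$ determine all the $s(G)$, and $\sum_{\Delta\le S+1}\Delta^{-1/2}\le2\sqrt{S+1}$. With (5) we obtain
$$\sum_{|A|=r}p_A^2\le\frac4\delta\Big(\frac{136\,(S+1)}\delta\Big)^{r-1}.\qquad ■$$

### 3.2 The detection threshold

The *risk* of a test is its error probability under $\mathbb P_0$ plus its largest error probability under $\mathbb P_M$, $M\in\mathcal M_\alpha$. A test that ignores the data has risk $1$.

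**Theorem 3** *For any $P$, if $n$ is large and $\chi^2\le c/\log n$, every test has risk at least $1-C\chi$. Consequently, in the standard examples, the smallest risk tends to $1$ when $\rho^2\le c/\log n$, while the risk of the test of Corollary 1 tends to $0$ when $\rho^2\ge C/\log n$.*

*Proof.* For an alignment $A$ put $h_A=\prod_{(i,j)\in A}h(x_i,y_j)$, so that $\mathbb E_0h_A^2=\chi^{2|A|}$. An alignment is determined by its two sets of positions. If $A\ne A'$, some observation therefore occurs in exactly one of $h_A$ and $h_{A'}$. Since $h$ integrates to zero in each variable, $\mathbb E_0h_Ah_{A'}=0$.

The density of $\mathbb P_M$ with respect to $\mathbb P_0$ is $L_M=\sum_{A\subseteq M}h_A$. Its average over the alignment of Lemma 2 is $L=\sum_Ap_Ah_A$. By (4),
$$\mathbb E_0(L-1)^2=\sum_{r\ge1}\chi^{2r}\sum_{|A|=r}p_A^2\le\sum_{r\ge1}(C\chi^2)^r(\log n)^{r-1}\le2C\chi^2$$
when $c$ is small enough. Every test has risk at least $1-\frac12\mathbb E_0|L-1|$, which proves the first statement. The second follows from it and from Corollary 1. ■

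### 3.3 The number of features

A kernel *with $D$ features* is here any function $K'(\mathbf x,\mathbf y)=\sum_{p\le D}f_p(\mathbf x)g_p(\mathbf y)$ with square integrable $f_p,g_p$ and $\operatorname{Var}_0K'>0$. It need not be positive definite, symmetric or efficiently computable. Its *signal-to-noise ratio* is
$$\operatorname{SNR}(K')=\min_{M\in\mathcal M_\alpha}\frac{\mathbb E_MK'-\mathbb E_0K'}{\sqrt{\operatorname{Var}_0K'}}.$$
Let $D^\star$ be the least $D$ for which a ratio of at least $1$ can be reached. If the alignment were known, $O(\rho^{-2})$ features would suffice in the standard examples. When it is unknown, the exponent of $\rho$ rises in steps as the threshold is approached.

**Theorem 4** *For any $P$ and $n$ large, a kernel with $D$ features satisfies*
$$\operatorname{SNR}(K')\le\Big(\sum_{r\ge1}(C\chi^2)^r\min\{D,(\log n)^{r-1}\}\Big)^{1/2}.\tag{8}$$
*In the standard examples, as $n\to\infty$:*

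*(a) if $\rho^2=(\log n)^{-\gamma}$, where $\gamma$ is fixed and $1-\frac1{k-1}<\gamma<1-\frac1k$ for an integer $k\ge2$, then $D^\star\asymp\rho^{-2k}$;*

*(b) if $\rho^2=C_1/\log n$, where $C_1$ is a large enough constant, then $\log D^\star\asymp(\log\log n)^2$.*

*The implied constants may depend on $\gamma$ or $C_1$. In both cases a kernel of the form (1) attains the stated order.*

*Proof.* We use the orthogonal Hoeffding decomposition $L^2(\mu^n)=\bigoplus_EH_E$. Here $H_E$ consists of the functions of the positions in $E$ that integrate to zero in each of them. For $r\ge1$, let $K'_r$ be obtained by projecting every $f_p$ and $g_p$ onto $\bigoplus_{|E|=r}H_E$. As an integral operator, $K'_r$ has rank at most $D$. With norms and inner products taken in $L^2(\mathbb P_0)$, we have $\sum_r\|K'_r\|^2\le\operatorname{Var}_0K'$.

Put $L_r=\sum_{|A|=r}p_Ah_A$. An alignment $A$ with position sets $E,E'$ has $h_A\in H_E\otimes H_{E'}$. The average of $\mathbb E_MK'-\mathbb E_0K'$ over the alignment of Lemma 2 is therefore $\sum_{r\ge1}\langle K'_r,L_r\rangle$.

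We bound each term in two ways. By (4), $\|L_r\|^2\le(C\chi^2)^r(\log n)^{r-1}$. Next, the block $(E,E')$ of the operator $L_r$ has norm at most $p_A\chi^r$. The matrix $(p_A)$, indexed by $(E,E')$, has row and column sums at most $1$, because $M$ matches a set of positions with at most one other set. Hence $\|L_r\|_{\rm op}\le\chi^r$. The trace norm of $K'_r$ is at most $\sqrt D\|K'_r\|$, so
$$\langle K'_r,L_r\rangle\le\|K'_r\|\min\{\|L_r\|,\sqrt D\chi^r\}.$$
The Cauchy–Schwarz inequality in $r$ gives (8).

(a) Write $\lambda=\log n$. The terms $r<k$ in (8) are at most $C^r\lambda^{r(1-\gamma)-1}=o(1)$. The others add up to at most $2D(C\rho^2)^k$. Hence $D^\star\ge c\rho^{-2k}$. Conversely, by Theorem 1, the kernel (1) of order $k$ has ratio at least $1$ when $|\mathcal T|=\lceil C\rho^{-2k}\rceil$. Enough tuples are available since $\gamma k<k-1$.

(b) The upper bound follows from the proof of Corollary 1. For the lower bound, choose a constant $B\ge2$ with $C\chi^2\le B/\lambda$, and let $r_0=\lfloor\log\lambda/(2\log B)\rfloor$. The terms $r\le r_0$ in (8) add up to at most $2B^{r_0}/\lambda=o(1)$, and the others to at most $2D(B/\lambda)^{r_0+1}$. Therefore $D^\star\ge\frac14(\lambda/B)^{r_0+1}\ge\exp(c(\log\lambda)^2)$. ■

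### 3.4 Recovering the alignment

The features (1) are sums over all positions, but applying them to shorter and shorter windows reveals where the series match. An *estimator* assigns to each position $i$ of $\mathbf x$ a position $\hat\jmath(i)$ of $\mathbf y$. It *locates* a pair $(i,j)\in M$ *within $w$* if $|\hat\jmath(i)-j|\le w$.

**Theorem 5** *(a) Fix $\eta\in(0,1)$. Consider $(\alpha,\theta)$-related series with $R=1$, and let $M$ be the alignment of their common tokens. An estimator which is given $\alpha,\theta,\eta$ and runs in time $n^{1+o(1)}$ locates an expected fraction at least $1-\eta$ of the pairs of $M$ within $\exp(C_\eta/\theta^2)$.*

*(b) For any $P$, let $N=\min\{n,\lfloor\exp(c/\chi^2)\rfloor\}$. For every estimator and every integer $w\ge1$, there is an $M\in\mathcal M_\alpha$ for which the expected fraction of pairs located within $w$ is at most $C(w/N)^{1/4}$.*

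In the standard examples, for $\rho$ small but above the detection threshold, the best accuracy with which most pairs can be located is thus $\exp(\Theta(\rho^{-2}))$, whatever the length of the series.

*Proof.* (a) Write $M=(p_u,q_u)_{u\le m}$ and $\tau_u=p_u+q_u$, and put $B=\lceil16/(\alpha\eta)\rceil$. Call $u$ *regular* if $|\tau_v-\tau_u|\le B|v-u|$ for all $v$. An irregular index lies in an interval $[v,v']$ with $\tau_{v'}-\tau_v>B(v'-v)$. Such an interval contains fewer than $2(\tau_{v'}-\tau_v)/B$ indices. In a minimal cover of the irregular indices by these intervals, no index is covered more than twice. There are therefore at most $8n/B\le\eta m/2$ irregular indices.

Let $N_0$ be the least power of two above $\exp(C'/\theta^2)$, where $C'$ is large and depends on $\eta$. Since $\theta\le d$, we can make $N_0$ as large as needed. We may assume $N_0<n$, as any output has the required accuracy otherwise. For a dyadic block $I$, let $I^+$ be its union with the two adjacent blocks of the same size, restricted to existing positions.

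The estimator assigns to each dyadic block of $\mathbf x$ a block of $\mathbf y$ of the same size, from coarse to fine. At the least dyadic size that is at least $n$ there is only one choice. For a block $I$ of smaller size $N\ge N_0$, the *candidates* are the blocks $H$ of size $N$ at distance at most $(4B+4)N$ from the block assigned to the parent of $I$. We assign to $I$ the candidate that maximizes $K(\mathbf x_{I^+},\mathbf y_{H^+})$, where $K$ is the kernel of Corollary 1 for length $3N$. Finally, $\hat\jmath(i)$ is the first position of the block assigned at size $N_0$ to the block of $i$. There are $O(\log n)$ levels and $O(B)$ candidates per block, so Theorem 2 gives the running time.

Fix a regular $u$. Say that level $N$ is *correct* if every point of the block assigned to the block $I\ni p_u$ is within $(2B+2)N$ of $q_u$. The top level is correct. Suppose that level $2N$ is correct. Then the block $I'\ni q_u$ of size $N$ is a candidate, and all candidates belong to a deterministic family of $O(B)$ blocks around $q_u$. Regularity has two consequences.

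- All pairs $v$ with $|v-u|\le N/B$ lie in $I^+\times I'^+$, and there are at least $N/B$ of them. These two windows are thus $(1/(3B),\theta)$-related.
- If $I^+\times H^+$ contains a pair $v$, then $|v-u|\le|p_v-p_u|\le2N$ and $|q_v-q_u|\le2BN$. Every point of $H$ is then within $(2B+2)N$ of $q_u$.

Apply Corollary 1 with the fraction $1/(3B)$. Outside an event of probability $O(B/\log^2N)$, the kernel exceeds the threshold at $I'$, and does not exceed it at any block $H$ of the deterministic family for which the two windows are unrelated. The maximizer then shares a pair with $I^+$, and level $N$ is correct. Summed over dyadic $N\ge N_0$, the failure probabilities amount to $O(B/\log N_0)\le\eta/2$. The final accuracy is $(2B+2)N_0\le\exp(C_\eta/\theta^2)$.

(b) We may assume that $N$ is large, and hence that $\chi\le1$, since the bound is otherwise trivial for $C$ large. Cut $\{1,\dots,n\}$ into intervals with lengths between $N$ and $2N$, identically for both series. Draw an independent alignment from Lemma 2 in each interval. Their union belongs to $\mathcal M_\alpha$. The observations in other intervals only supply independent randomness to the estimator, so it is enough to consider one interval. Let $M,M'$ be independent copies of its alignment.

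Fix a position $i$, and write $M(i)$ for its partner if it has one. Cut the positions of $\mathbf y$ into consecutive cells $Q$ of length $w$. Let $L_Q$ be the average over $M$ of $L_M\mathbf 1_{\{M(i)\in Q\}}$. To locate the pair at $i$ within $w$, the estimator must name at most three cells, one of which contains $M(i)$. It succeeds with probability at most
$$3\,\mathbb E_0\max_QL_Q\le3\Big(\sum_Q\mathbb E_0L_Q^2\Big)^{1/2}.$$
By orthogonality of the $h_A$, we have $\mathbb E_0L_ML_{M'}=(1+\chi^2)^{|M\cap M'|}$. Since $(1+\chi^2)^2\le1+3\chi^2$, the Cauchy–Schwarz inequality gives
$$\sum_Q\mathbb E_0L_Q^2\le\Big(\mathbb E(1+3\chi^2)^{|M\cap M'|}\Big)^{1/2}\Pr\big(M(i),M'(i)\text{ lie in the same cell}\big)^{1/2}.$$
The expectation equals $\sum_Ap_A^2(3\chi^2)^{|A|}$. By (4) it is at most $2$ when $c$ is small, because $\chi^2\log N\le c$. The probability is at most $Cw/N$ by Lemma 2. Each position is thus matched and located with probability at most $C(w/N)^{1/4}$. Summing over $i$ and dividing by $\alpha n$ proves the bound on average over the random alignment, and hence for some $M\in\mathcal M_\alpha$. ■

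*Remark.* These results are asymptotic, and the constants in the upper and lower bounds do not match. We make no claim about performance at practical lengths. Warpings chosen after looking at the observations, and series with dependence between tokens, are not covered.
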